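# Exponentially Convergent Upper Bound Hierarchies for Spectral Minimum: a Dichotomy for Measurement Scenarios and the Optimal Odd-Degree Rate for Free Groups

Claude

*Autonomous unpublished manuscript*

**Abstract**

Klep, Magron and Volčič approximate the spectral minimum of a noncommutative polynomial from above by generalized eigenvalue problems built from a faithful state, and prove convergence without a rate. We show that on a large class of finitely generated $C^*$-algebras, every faithful state has an arbitrarily small perturbation whose word-indexed hierarchy converges exponentially in the level, for all self-adjoint polynomials at once. The class includes full free products of two algebras of dimensions at least 2 and 3, properly infinite algebras, and their minimal and maximal tensor products with any finitely generated algebra. We determine which scenarios of finitely many partially commuting measurements with finitely many outcomes admit such a state. For bipartite Bell scenarios with binary outputs and at least two inputs per party, this happens exactly when some party has at least three inputs. For full $C^*$-algebras of nonabelian free groups and each odd degree, we find the best worst-case error over all states, up to a constant factor. The rates refer to the level and not to running time, and in general the states are not claimed to be computable.

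*Key words and phrases.* Noncommutative polynomial optimization, spectral minimum, convergence rate, graph product, Bell inequality.

## 1 Introduction

This paper concerns the speed at which the spectral minimum $\sigma_{\min}(f)$ of a noncommutative polynomial can be approached from above. Ground state energies and maximal violations of Bell inequalities are quantities of this kind. Lower bounds come from the Navascués-Pironio-Acín hierarchy [NPA08], which rests on the Positivstellensatz of [HM04].

For commuting variables, Lasserre obtained upper bounds by integrating against sum of squares densities [Las11], and later gave a univariate pushforward variant [Las21]. The worst-case error at level $d$ has order $d^{-2}$ on the hypercube with the Chebyshev measure [dKL20]. It is $O(\log^2d/d^2)$ for the Lebesgue measure on convex bodies [SL21], and $O(1/d)$ for the Gaussian measure when the infimum is attained [GKK26].

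Klep, Magron and Volčič [KMV26] extended both hierarchies to $C^*$-algebras. Let $\mathcal A$ be a unital $C^*$-algebra with a finite generating set $S$. Write $\mathcal P$ for the $*$-algebra generated by $S$, write $\mathcal P_d$ for the span of the $*$-words of length at most $d$, and put $D_d=\dim\mathcal P_d$. For a state $\phi$ and $f=f^*$, their word-indexed generalized eigenvalue problem has the value

$$\lambda_d(f,\phi)=\min\left\{\frac{\phi(h^*fh)}{\phi(h^*h)}:\ h\in\mathcal P_d,\ \phi(h^*h)>0\right\}.$$

The pushforward bound $\eta_d(f,\phi)$ takes $h$ to be a polynomial of degree at most $d$ in $f$. By [KMV26, Theorem 3 and Corollary 10], both bounds decrease to $\sigma_{\min}(f)$ when $\phi$ is faithful. The experiments in that paper suggest power laws, and the analysis of rates is left open. Finite-level estimates have since been proved for the finite-dimensional Pauli algebra in [KLM26]; see also [ABRB26].

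### Contributions

We measure the error on polynomials of degree at most $k$ by

$$E_{k,d}(\phi)=\sup\{\lambda_d(f,\phi)-\sigma_{\min}(f):\ f=f^*\in\mathcal P_k,\ \|f\|\le1\}.$$

1. We introduce *branching* algebras. On such an algebra, arbitrarily close to every faithful state there is a faithful state $\phi$ with
$$E_{k,d}(\phi)\le C_k\exp(-cd/D_k)\qquad\text{for all }k,d$$
(Theorem 6). Examples are graph products satisfying condition (3) below, algebras of bounded monic linear matrix inequalities in at least two variables, and properly infinite algebras. Minimal and maximal tensor products of these with any finitely generated algebra are again branching. No trace or finite-dimensional representation is required.

2. For finitely many partially commuting measurements with finitely many outcomes, not all of them commuting, we prove a dichotomy (Theorem 11). Either some faithful state gives exponential convergence, or no sequence of states beats every power of $d$ on all polynomials. Corollary 12 treats bipartite Bell inequalities.

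3. For the full $C^*$-algebra of the free group on $n\ge2$ generators, we prove
$$\inf_\phi E_{2k+1,d}(\phi)\asymp(2n-1)^{-2d/((n-1)D_k^2+1)},$$
with constants depending on $n$ and $k$ (Theorem 13). A single computable faithful state attains this order for every $k$.

These results concern $\lambda_d$; the pushforward bounds admit no such improvement (Corollary 2). The matrices at level $d$ have exponential size, so the errors above are inverse powers of the matrix size.

Several ingredients have precedents. Definition 4 is modeled on the Cuntz relations, and Proposition 5 uses a prefix code. Perturbing the relative position of the factors is a familiar device for representations of free products; see [EL92, OSV23]. Lemma 14 adapts the compression argument of [FNT14, Lemma 2.7], whose dimension bound is studied further in [CS19]. Lemma 15 is akin to the theorem of [KŠ16] that words of logarithmic length in generic matrices span the matrix algebra. The lower bound in Section 5.2 uses the Araki-Yamagami inequality [AY81], much as the Powers-Størmer inequality is used in the theory of amenable traces.

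Throughout, algebras are unital and generating sets are finite. The constants $C_k$ may change from line to line, and never depend on $d$ or $f$. A state is *computable* if an algorithm approximates its value on any word to any prescribed precision.

## 2 Commutative obstruction

We first record how a single self-adjoint element limits every hierarchy.

**Lemma 1.** *Let $z=z^*\in\mathcal A$, and let $f_\theta\succeq\frac12(z-\theta)^2$ for $\theta$ in an interval $I$. Let $\psi$ be a state, $W\subseteq\mathcal A$ a subspace of dimension at most $M$, and $\varepsilon>0$. The set of $\theta\in I$ such that*

$$\psi(h^*h)>0,\qquad\psi(h^*f_\theta h)\le\varepsilon\,\psi(h^*h)\qquad\text{for some }h\in W$$

*has outer Lebesgue measure at most $16M\sqrt\varepsilon$.*

*Proof.* Let $(\pi,\xi)$ be the Gelfand-Naimark-Segal (GNS) representation of $\psi$, and let $\Pi$ be the projection onto $\pi(W)\xi$. Let $\Pi_\theta$ be the spectral projection of $\pi(z)$ for the interval $(\theta-2\sqrt\varepsilon,\theta+2\sqrt\varepsilon)$. If $\theta$ is in the set, Markov's inequality gives a unit vector $v\in\pi(W)\xi$ with $\|\Pi_\theta v\|^2\ge\frac12$. Hence $\operatorname{tr}(\Pi\Pi_\theta)\ge\frac12$.

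Points at mutual distance at least $4\sqrt\varepsilon$ have orthogonal projections $\Pi_\theta$, so the set contains at most $2M$ such points. It is therefore covered by $2M$ intervals of length $8\sqrt\varepsilon$. ∎

**Corollary 2.** *In the setting of Lemma 1, let $(\psi_d)_d$ be any sequence of states. For almost every $\theta\in I$,*

$$\lambda_d(f_\theta,\psi_d)\ge d^{-4}D_d^{-2}\qquad\text{for all large }d.\tag{1}$$

*If $f_\theta=(z-\theta)^2$, then also $\eta_d(f_\theta,\psi_d)\ge d^{-4}(2d+1)^{-2}$ for almost every $\theta$ and all large $d$.*

*Proof.* Take $W=\mathcal P_d$, respectively $W=\operatorname{span}\{1,z,\dots,z^{2d}\}$. The exceptional set at level $d$ has measure at most $16/d^2$, so the Borel-Cantelli lemma applies. ∎

Suppose that some self-adjoint polynomial has an interval in its spectrum. Then no state makes $\eta_d$ converge faster than every power of $d$ on all polynomials. The same holds for $\lambda_d$ if $D_d$ grows polynomially.

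**Remark 3.** Exponential growth of $D_d$ does not help every state. Let $\psi$ be a state on $\mathrm C^*_{\rm full}(\mathbb Z^{\star n})$ that is invariant under the automorphisms $u_1\mapsto e^{\mathrm i\theta}u_1$. The Haar states of [KMV26, Example 5(c)] and their mixtures have this property. Split $h\in\mathcal P_d$ as $\sum_{|j|\le d}h_j$ according to the exponent sum of $u_1$. The $h_j$ are orthogonal in the GNS space, so

$$\psi\big(h^*(u_1+u_1^*)h\big)\le2\sum_j\|h_j\|_\psi\|h_{j+1}\|_\psi\le2\cos\Big(\frac{\pi}{2d+2}\Big)\psi(h^*h).$$

Thus the error for $f=2-u_1-u_1^*$ is at least of order $d^{-2}$.

## 3 Exponential upper bounds for spectral minimum

### 3.1 Branching algebras and problem statement

We look for one state, independent of $f$, in which exponentially many prescribed states can be selected by polynomials of low degree. The next definition provides addresses for them.

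A *sign word* is a finite sequence $w=w_1\cdots w_\ell$ with $w_i\in\{+1,-1\}$, and $|w|=\ell$ is its length. Two sign words *diverge* if they differ at a position that both have. Given $h_+,h_-\in\mathcal A$, put $h_w=h_{w_\ell}\cdots h_{w_1}$.

**Definition 4.** The pair $(\mathcal A,S)$ is *branching* if there are $h_+,h_-,e\in\mathcal P$ with

$$h_+^*h_++h_-^*h_-\preceq1,$$

and completely positive maps $T_{w,t}:\mathcal A\to\mathcal A$, indexed by sign words $w$ and $0<t\le1$, with the following properties. Here $g_w=eh_w$, and $K$ and $C_k$ do not depend on $w$ or $t$.

- (B1) $\|T_{w,t}(1)\|\le K(5/4)^{|w|}t^{-2}$.
- (B2) $T_{w,t}(h_v^*h_v)=0$ whenever $v$ and $w$ diverge.
- (B3) $T_{w,t}(g_w^*g_w)=1$, and $\|T_{w,t}(g_w^*fg_w)-f\|\le C_kt\|f\|$ for all $k$ and all $f\in\mathcal P_k$.

### 3.2 Exponential hierarchies of upper bounds

**Proposition 5.** *Let $(\mathcal A,S)$ be branching. There is $\kappa\in\mathbb N$ with the following property. Let $\psi$ be a state and $0<\gamma<1$. For each $r\ge1$, let $\Omega_r$ be a set of at most $2^r$ states. Then there is a state $\phi\ge(1-\gamma)\psi$ such that*

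$$\lambda_{\kappa r}(f,\phi)\le\omega(f)+C_k2^{-r}\|f\|$$

*for all $r\ge1$, all $\omega\in\Omega_r$ and all $f=f^*\in\mathcal P_k$.*

*Proof.* Choose $a\ge1$ with $h_\pm,e\in\mathcal P_a$, and put $\kappa=16a$. For every sign word $w$,

$$\psi(h_{w+}^*h_{w+})+\psi(h_{w-}^*h_{w-})\le\psi(h_w^*h_w).$$

Hence there is an infinite sign word $w^0$ whose prefixes $w^0|\ell$ satisfy

$$\psi(h_{w^0|\ell}^*h_{w^0|\ell})<(3/5)^\ell\qquad(\ell\ge1).\tag{2}$$

Label the states $\omega\in\Omega_r$ by distinct sign words $y(\omega)$ of length $r$. Give $(r,\omega)$ the address

$$w(r,\omega)=w^0_1\cdots w^0_{13r}\,(-w^0_{13r+1})\,y(\omega),$$

which has length $14r+1$. Distinct addresses diverge. For equal $r$ they differ in the label, and for $r<r'$ they differ at position $13r+1$. Define

$$\nu_{r,\omega}=\omega\circ T_{w(r,\omega),2^{-r}},\qquad c_r=\frac\gamma K\Big(\frac45\Big)^{14r+1}16^{-r},\qquad\tilde\phi=\psi+\sum_{r\ge1}\sum_{\omega\in\Omega_r}c_r\nu_{r,\omega}.$$

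By (B1), the terms with index $r$ have total mass at most $\gamma2^{-r}$. So $\phi=\tilde\phi/\tilde\phi(1)$ is a state, and $\phi\ge(1-\gamma)\psi$.

Fix $(r,\omega)$, and let $g=g_{w(r,\omega)}\in\mathcal P_{\kappa r}$. By (B2), every other $\nu_{r',\omega'}$ vanishes at $g^*g$. By (B3), $\tilde\phi(g^*g)\ge c_r$. Since $\|h_\pm\|\le1$ and $20(3/4)^{13}<\frac12$, inequality (2) gives

$$\frac{\psi(g^*g)}{c_r}\le\frac{\|e\|^2(3/5)^{13r}}{c_r}=\frac{5K\|e\|^2}{4\gamma}\big(20(3/4)^{13}\big)^r\le\frac{5K\|e\|^2}{4\gamma}2^{-r}.$$

Put $F=f-\sigma_{\min}(f)$, so that $0\preceq F\preceq2\|f\|$. Using (B3) once more,

$$\lambda_{\kappa r}(f,\phi)-\sigma_{\min}(f)\le\frac{\tilde\phi(g^*Fg)}{\tilde\phi(g^*g)}\le\nu_{r,\omega}(g^*Fg)+\|F\|\frac{\psi(g^*g)}{c_r}\le\omega(F)+C_k2^{-r}\|f\|.\qquad∎$$

**Theorem 6.** *Let $(\mathcal A,S)$ be branching. There is $c>0$ such that, for every faithful state $\psi$ and every $0<\gamma<1$, some faithful state $\phi$ satisfies $\|\phi-\psi\|\le2\gamma$ and*

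$$E_{k,d}(\phi)\le C_k\exp(-cd/D_k)\qquad\text{for all }k,d\ge1.$$

*The constants $C_k$ may depend on $\gamma$.*

*Proof.* Restrictions of states to the self-adjoint part of $\mathcal P_k$ lie in the unit ball of a real normed space of dimension $D_k$. By comparing volumes, for every $M\ge1$ there are at most $M$ states whose restrictions form a $4M^{-1/D_k}$-net among all these restrictions.

Let $\Omega_r$ be the union of such nets for $1\le k\le r$, with $M=2^{r-k}$. Then $|\Omega_r|<2^r$. The state $\phi$ from Proposition 5 dominates $(1-\gamma)\psi$, so it is faithful and $\|\phi-\psi\|\le2\gamma$. Every $f=f^*$ takes the value $\sigma_{\min}(f)$ at some state. Therefore

$$E_{k,\kappa r}(\phi)\le4\cdot2^{-(r-k)/D_k}+C_k2^{-r}\qquad(r\ge k).$$

Since $E_{k,d}(\phi)$ is nonincreasing in $d$ and at most 2, we may take $c=(\log2)/\kappa$. ∎

This also makes the positivity criterion of [KMV26, Theorem 3] quantitative. If $f=f^*\in\mathcal P_k$ and $\sigma_{\min}(f)\le-\varepsilon\|f\|<0$, then $\phi(h^*fh)<0$ for some $h$ of degree $O_k(1+\log(1/\varepsilon))$.

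### 3.3 Examples of branching algebras

Put $\tau=(5/4)^{1/8}$.

**Lemma 7.** *Let $\mathcal B$ be a finitely generated $C^*$-algebra.*

(a) *If $\dim\mathcal B\ge3$, there are polynomials $p_1,p_2\in\mathcal B$ of norm at most $\tau$, and a vector $v$ in a separable representation of $\mathcal B$, such that $v,p_1v,p_2v$ are orthonormal and $p_j^*p_jv=v$ for $j=1,2$.*

(b) *If $\dim\mathcal B\ge2$, there are a polynomial $b\in\mathcal B$ of norm at most $\tau$, and a vector $v$ in a separable representation of $\mathcal B$, such that $v,bv$ are orthonormal.*

*Proof.* (a) Suppose some self-adjoint element has at least three spectral points. By continuity of the spectrum, so does some self-adjoint polynomial $a$; call three of them $\theta_0,\theta_1,\theta_2$. For each $l$, some state vanishes at $(a-\theta_l)^2$. The direct sum of the three GNS representations contains orthonormal vectors $v_l$ with $av_l=\theta_lv_l$.

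Weierstrass approximation, followed by a small Lagrange correction, gives univariate polynomials $P_1,P_2$ with $P_j(\theta_l)=e^{2\pi\mathrm i jl/3}$ and $|P_j|\le\tau$ on $\sigma(a)$. Take $p_j=P_j(a)$ and $v=(v_0+v_1+v_2)/\sqrt3$.

Otherwise every self-adjoint element has at most two spectral points. Then $\mathcal B$ contains a nontrivial projection, and both of its diagonal corners are one-dimensional. This forces $\mathcal B\cong M_2(\mathbb C)$. Take two distinct Pauli matrices and the GNS vector of the normalized trace.

(b) Use the first argument with two spectral points and the values $\pm1$. ∎

Let $\Gamma$ be a finite simple graph. To each vertex $x$ attach a $C^*$-algebra $\mathcal A_x$ of dimension at least 2, with generating set $S_x$. The *full graph product* $\mathcal A_\Gamma$ (see [CF17]) is the universal $C^*$-algebra generated by unital copies of the $\mathcal A_x$, subject to the commutation of the algebras at adjacent vertices. We use the generating set $\bigcup_xS_x$. Consider the condition

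$$\text{some vertex is nonadjacent to two other vertices, or to another vertex }x\text{ with }\dim\mathcal A_x\ge3.\tag{3}$$

A graph without edges gives the full free product. Among free products of at least two factors, (3) excludes only $\mathbb C^2\star\mathbb C^2$.

**Proposition 8.** *If (3) holds, then $\mathcal A_\Gamma$ is branching.*

*Proof.* Write $\mathcal A=\mathcal A_\Gamma$, and let $x_0$ be a vertex as in (3). Let $\mathcal B$ be the graph product over the other vertices that are not adjacent to $x_0$. It maps onto the minimal tensor product of its vertex algebras, so $\dim\mathcal B\ge3$. Take $p_1,p_2\in\mathcal B$ and $b\in\mathcal A_{x_0}$ from Lemma 7, and use the same letters for their images in $\mathcal A$. Set

$$X_j=bp_j^*bp_j,\qquad h_\pm=\frac{X_1\pm X_2}{2\tau^4},\qquad e=bp_1-p_2.$$

Then $h_+^*h_++h_-^*h_-=(X_1^*X_1+X_2^*X_2)/(2\tau^8)\preceq1$.

*Step 1: an auxiliary representation.* Fix $w=w_1\cdots w_\ell$ and $t$. In a separable infinite-dimensional Hilbert space $\mathcal K$, choose an orthonormal family consisting of

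$$\xi_0,\dots,\xi_\ell,\qquad\zeta,\ \zeta',\qquad\alpha_i,\alpha_i',\beta_i,\beta_i',\chi_i\quad(1\le i\le\ell).$$

Form the following mutually orthogonal *triples*, and the following mutually orthogonal *pairs*:

$$\begin{aligned}\text{triples:}&\quad(\xi_{i-1},\alpha_i,\beta_i),\quad(\chi_i,\alpha_i',\beta_i'),\quad(\xi_\ell,\zeta,\zeta');\\ \text{pairs:}&\quad(\alpha_i,\alpha_i'),\quad(\beta_i,w_i\beta_i'),\quad(\chi_i,\xi_i),\quad(\zeta,\zeta').\end{aligned}$$

Transport infinite multiples of the representations from Lemma 7 to $\mathcal K$ by suitable unitaries. This gives representations of $\mathcal B$ and of $\mathcal A_{x_0}$ on $\mathcal K$, both denoted by $\rho$, such that

$$\rho(p_j)v=v_j,\qquad\rho(p_j^*)v_j=v,\qquad\rho(b)v'=v''\tag{4}$$

for each triple $(v,v_1,v_2)$ and each pair $(v',v'')$.

*Step 2: coupling to $\mathcal A$.* Let $\mathcal K'=\mathbb C\xi_\star\oplus\mathcal K$ with $\|\xi_\star\|=1$. Let $P$ be the projection onto $\mathbb C\xi_\star$, and extend each $\rho(a)$ by zero. Let $R$ be the rotation in the plane of $\zeta'$ and $\xi_\star$ given by

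$$R\zeta'=\cos\varphi\,\zeta'+\sin\varphi\,\xi_\star,\qquad2\sin(\varphi/2)=t,\qquad0<\varphi\le\pi/3,$$

extended by the identity. Then $\|R-1\|=t$. Moreover $R\zeta'-\zeta'=t\upsilon$ for a unit vector $\upsilon$ with $\|\upsilon-\xi_\star\|\le t$.

For $a\in\mathcal A_x$, define an element of $\mathcal B(\mathcal K')\otimes_{\min}\mathcal A$ by

$$\Phi_0(a)=\begin{cases}1\otimes a&\text{if }x\text{ is adjacent to }x_0,\\P\otimes a+\rho(a)\otimes1&\text{otherwise, including }x=x_0.\end{cases}$$

These unital $*$-homomorphisms commute along every edge of $\Gamma$, so they define a $*$-homomorphism $\Phi_0$ on $\mathcal A$. Now conjugate the image of $\mathcal A_{x_0}$ by $R\otimes1$, and leave the other images unchanged. The neighbors of $x_0$ act by elements $1\otimes a$, which commute with $R\otimes1$. Hence all edge relations survive, and we obtain a second $*$-homomorphism $\Phi$ on $\mathcal A$.

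*Step 3: verification.* Represent $\mathcal A$ faithfully on a Hilbert space, and write $[\xi]$ for the operator $y\mapsto\xi\otimes y$. The rotation $R$ fixes every vector of our family except $\zeta'$, and $\zeta'$ is not the first member of a pair. So (4) gives

$$\Phi(X_1)[\xi_{i-1}]=[\xi_i],\qquad\Phi(X_2)[\xi_{i-1}]=w_i[\xi_i],\qquad\Phi(e)[\xi_\ell]=[R\zeta'-\zeta']=t[\upsilon].$$

Consequently $\Phi(h_{w_i})[\xi_{i-1}]=\tau^{-4}[\xi_i]$ and $\Phi(h_{-w_i})[\xi_{i-1}]=0$. Define

$$T_{w,t}(a)=\tau^{8\ell}t^{-2}\,[\xi_0]^*\Phi(a)[\xi_0]\in\mathcal A.$$

This map is completely positive, and it satisfies (B1) with $K=1$ and (B2). Furthermore,

$$T_{w,t}(g_w^*fg_w)=[\upsilon]^*\Phi(f)[\upsilon],\qquad[\xi_\star]^*\Phi_0(f)[\xi_\star]=f.$$

For a generator $s$ we have $\|\Phi(s)-\Phi_0(s)\|\le2t\|s\|$. Telescoping along a basis of words gives $\|\Phi(f)-\Phi_0(f)\|\le C_kt\|f\|$ on $\mathcal P_k$, uniformly in $w$. Together with $\|\upsilon-\xi_\star\|\le t$, this proves (B3). ∎

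**Proposition 9.** *The following algebras are branching.*

(a) *The universal $C^*$-algebra of self-adjoint $x_1,\dots,x_n$ subject to $L(x)=I\otimes1+\sum_iA_i\otimes x_i\succeq0$, with generating set $\{x_1,\dots,x_n\}$. Here $n\ge2$, the $A_i$ are hermitian matrices, and the set of real scalar solutions is assumed bounded.*

(b) *Every finitely generated $C^*$-algebra containing two isometries with orthogonal ranges, with any generating set.*

(c) *The algebras $\mathcal A\otimes_{\min}\mathcal A'$ and $\mathcal A\otimes_{\max}\mathcal A'$, with generating set $(S\otimes1)\cup(1\otimes S')$, whenever $(\mathcal A,S)$ is branching and $S'$ generates $\mathcal A'$.*

*Proof.* (a) Choose $\varrho>0$ with $\varrho\sum_i\|A_i\|\le\frac12$. Then $0$ and $\pm\varrho$ lie in the spectra of $x_1$ and $x_2$. Using these points in the proof of Lemma 7, take $p_1,p_2$ to be polynomials in $x_1$ and $b$ a polynomial in $x_2$. Step 1 above then gives self-adjoint operators $Y_1,Y_2$ on $\mathcal K$, of norm at most $\varrho$, that represent $x_1,x_2$ and satisfy (4). Put $Y_i=0$ for $i>2$, and

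$$Z_i=(1-t/2)P\otimes x_i+Y_i\otimes1.$$

Then $L(Z)\succeq t/2$ and $\|Z_2\|\le\|x_2\|$. Take the rotation $R$ with $\|R-1\|=t/\sqrt K$, where $\sqrt K=2+4\|A_2\|\|x_2\|$. Conjugating $Z_2$ by $R\otimes1$ changes $L(Z)$ by at most $t/2$ in norm. So $Z$ and the rotated tuple define $*$-homomorphisms $\Phi_0$ and $\Phi$.

Step 3 applies with an extra factor $K$ in $T_{w,t}$. The only change is that $[\xi_\star]^*\Phi_0(f)[\xi_\star]=f((1-t/2)x)$, which is within $C_kt\|f\|$ of $f$.

(b) Let $s_\pm$ be the isometries. Approximate a slightly shrunken copy of the column $(s_+^*,s_-^*)^{\mathsf T}$ by a polynomial column $H=(h_+,h_-)^{\mathsf T}$ with $\|H\|\le1$ and $HH^*\succeq\frac45I_2$. The row $(a_+,a_-)=H^*(HH^*)^{-1}$ satisfies $h_ia_j=\delta_{ij}$ and $\|a_\pm\|^2\le\frac54$. Take $e=1$ and $T_{w,t}(f)=a_w^*fa_w$, where $a_w=a_{w_1}\cdots a_{w_\ell}$.

(c) Use $h_\pm\otimes1$, $e\otimes1$ and $T_{w,t}\otimes\mathrm{id}$. The last map extends to a completely positive map on both tensor products [BO08, Theorem 3.5.3]. Property (B3) follows by expanding in a basis of elementary tensors. ∎

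**Remark 10.** Every finitely generated $\mathcal A\ne\mathbb C$ embeds in $\mathcal A\star C[-1,1]$, which is branching by Proposition 8. The embedding preserves $\sigma_{\min}$. Hence Theorem 6 applies to any polynomial problem in $\mathcal A$, even a commutative one, once a free variable is adjoined that does not occur in the objective.

## 4 Bell inequalities and measurement scenarios

### 4.1 Partially commuting measurements

A projective measurement with $o$ outcomes generates the algebra $\mathbb C^o$. A family of measurements with prescribed compatibilities therefore generates a graph product of finite-dimensional algebras. If the graph is complete, this algebra is finite-dimensional, and every faithful state gives finite convergence. The next theorem covers all other graphs.

**Theorem 11.** *Suppose that $\Gamma$ is not complete and that $2\le\dim\mathcal A_x<\infty$ for all $x$. The following are equivalent for $\mathcal A_\Gamma$:*

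(i) *condition (3) holds;*

(ii) *some faithful state $\phi$ satisfies $E_{k,d}(\phi)\le C_k\exp(-cd/D_k)$ for all $k,d\ge1$, with $c>0$;*

(iii) *there is a sequence of states $(\psi_d)_d$ such that, for every $f=f^*\in\mathcal P$, the error $\lambda_d(f,\psi_d)-\sigma_{\min}(f)$ decays faster than every power of $d$.*

*Whether or not (3) holds, no sequence of states gives superexponential convergence for every $f=f^*\in\mathcal P$.*

*Proof.* The implication (i)⇒(ii) follows from Proposition 8 and Theorem 6, since separable $C^*$-algebras have faithful states. The implication (ii)⇒(iii) is clear.

Choose nontrivial projections $p,p'$ in the algebras at two nonadjacent vertices. Represent these two algebras faithfully on $\ell^2$ with infinite multiplicity. Given $\theta\in[0,1]$, conjugate one of them so that $z=pp'p$ has the eigenvalue $\theta$. Tensoring with representations of the remaining vertex algebras gives a representation of $\mathcal A_\Gamma$. Thus $[0,1]\subseteq\sigma(z)$.

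The polynomials $(z-\theta)^2$ with $\theta\in[0,1]$ therefore have spectral minimum 0, and almost all of them satisfy (1). Since $D_d$ grows at most exponentially, the last assertion follows.

(iii)⇒(i): Suppose (3) fails. Then $\mathcal A_\Gamma$ is generated by mutually commuting subalgebras, each of which is finite-dimensional or generated by two projections. There are $2d+1$ alternating words of length at most $d$ in two projections. Hence $D_d$ grows polynomially, and (1) contradicts (iii). ∎

### 4.2 Bipartite Bell inequalities

Let $m\ge n\ge2$. As in [KMV26, Section 4], consider

$$\mathcal A_{m,n}=\mathrm C^*_{\rm full}(\mathbb Z_2^{\star m})\otimes_{\min}\mathrm C^*_{\rm full}(\mathbb Z_2^{\star n}),$$

generated by self-adjoint unitaries $x_1,\dots,x_m$ and $y_1,\dots,y_n$. Bell inequalities are elements of $\mathcal P_2$. We use the weighted CHSH inequalities (compare [AMP12])

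$$f_\theta=2-\cos\theta\,(x_1+x_2)y_1-\sin\theta\,(x_1-x_2)y_2,\qquad0\le\theta\le\pi/2.$$

**Corollary 12.**

(a) *If $m\ge3$, one faithful state on $\mathcal A_{m,n}$ gives error $O(e^{-cd})$ for every Bell inequality, where $c=c(m,n)>0$. The same holds for the maximal tensor product.*

(b) *If $m\ge3$, there are a computable faithful state on $\mathcal A_{m,n}$ and $c>0$ with the following property. For each $N$, the error is $O(e^{-cd/N^2})$ for every self-adjoint polynomial whose spectral minimum is attained with $N\times N$ matrices on both sides.*

(c) *For every sequence of states and almost every $\theta$, the error for $f_\theta$ is at least $d^{-4}D_d^{-2}$ for all large $d$. For $m=n=2$, this is at least $d^{-4}(2d+1)^{-4}$.*

*Proof.* (a) Combine Propositions 8 and 9(c) with Theorem 6.

(b) In the proof of Proposition 8 for the first tensor factor, we may take $p_1=x_1$, $p_2=x_2$ and $b=x_3$, with $\mathcal K$ spanned by the finite orthonormal family. For $j=1,2$, let $\rho(x_j)$ exchange $v$ and $v_j$ in each triple $(v,v_1,v_2)$. Let $\rho(x_3)$ exchange the members of each pair. These operators fix the other vectors of the family, and $\rho(x_i)=1$ for $i>3$. Then (4) holds, and $T_{w,2^{-r}}$ sends words to polynomials with computable coefficients.

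Let $\psi$ be the computable faithful state obtained from Haar integration in [KMV26, Section 4.2 and (5)], and take $\gamma=\frac12$. A word $w^0$ satisfying the strict inequalities (2) can be computed letter by letter.

Tuples of $m+n$ self-adjoint unitary $N\times N$ matrices, together with a unit vector in $\mathbb C^N\otimes\mathbb C^N$, form a compact semialgebraic set in $\mathbb R^J$, where $J=(m+n+2)N^2$. Real quantifier elimination [BPR06] computes a net in this set with at most $2^{r-N}$ algebraic points and mesh $O_N(2^{-r/J})$. Let $\Omega_r$ consist of the vector states from these nets for $1\le N\le r$.

The series defining $\tilde\phi$ has an explicit geometric tail, so $\phi$ is computable. The value of a polynomial is a Lipschitz function of the matrices and the vector. Proposition 5 now gives the rate.

(c) We have $(x_1+x_2)^2+(x_1-x_2)^2=4$. So there is a self-adjoint $z$ with spectrum in $[0,\pi/2]$ such that $|x_1+x_2|=2\cos z$ and $|x_1-x_2|=2\sin z$. Consequently

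$$f_\theta\succeq2-2\cos(z-\theta)\succeq\tfrac12(z-\theta)^2.$$

Let $X,Z$ be Pauli matrices. The choice $x_{1,2}=\cos\theta\,Z\pm\sin\theta\,X$, $y_1=Z$, $y_2=X$, with the vector $(e_1\otimes e_1+e_2\otimes e_2)/\sqrt2$, shows that $\sigma_{\min}(f_\theta)=0$. Apply Corollary 2, noting that $D_d\le(2d+1)^2$ when $m=n=2$. ∎

## 5 The optimal rate for free groups

Let $\mathcal A=\mathrm C^*_{\rm full}(\mathbb Z^{\star n})$ with $n\ge2$ and the standard generators $u_1,\dots,u_n$. Let $B_d$ be the set of reduced words of length at most $d$, and put

$$q=2n-1,\qquad D_d=|B_d|=\frac{nq^d-1}{n-1}\in[q^d,2q^d],\qquad\delta_k=(n-1)D_k^2+1.$$

**Theorem 13.**

(a) *There is a computable faithful state $\phi$ such that $E_{2k+1,d}(\phi)\le C_kq^{-2d/\delta_k}$ for all $k\ge0$ and $d\ge1$.*

(b) *For every $k\ge0$ there is $c_k>0$ such that $E_{2k+1,d}(\psi)\ge c_kq^{-2d/\delta_k}$ for every state $\psi$ and every $d\ge1$.*

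(c) *For every $k\ge0$ and every sequence of states $(\psi_d)_d$, some fixed $f=f^*\in\mathcal P_{2k+1}$ has error at least $(d^2q^d)^{-2/\delta_k}$ for all large $d$.*

For two unitaries, the optimal worst-case error thus has order $3^{-d}$ for linear objectives and $3^{-d/13}$ for cubic ones. Also $\delta_k\asymp D_{2k+1}$, so the order of the factor $1/D_k$ in Theorem 6 cannot be improved in general.

### 5.1 Construction of an optimal state

**Lemma 14.** *Let $N=D_k$. For every integer $M\ge1$ there is a set $\mathcal N\subset\mathrm U_N(\mathbb C)^n$ of at most $M$ tuples such that*

$$\min_{U\in\mathcal N}\operatorname{mineig}f(U)\le\sigma_{\min}(f)+C_kM^{-2/\delta_k}\|f\|\qquad\text{for all }f=f^*\in\mathcal P_{2k+1}.$$

*Proof.* We first show that $\sigma_{\min}(f)$ is attained in dimension $N$. Choose a representation $\pi$ and a unit vector $\zeta$ with $\langle\pi(f)\zeta,\zeta\rangle=\sigma_{\min}(f)$. Put

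$$\mathcal E=\pi(\mathcal P_k)\zeta,\qquad\mathcal E_i=\mathcal E\cap\pi(u_i)^{-1}\mathcal E,\qquad\mathcal E_i'=\pi(u_i)\mathcal E_i.$$

Consider the tuples $Y_i=\pi(u_i)|_{\mathcal E_i}\oplus Z_i$ on $\mathcal E$, where $Z_i:\mathcal E\ominus\mathcal E_i\to\mathcal E\ominus\mathcal E_i'$ is an arbitrary contraction. The compression of $(\pi(u_i))_i$ to $\mathcal E$ is one such tuple.

Evaluate reduced words at $Y$ by sending $u_i^{-1}$ to $Y_i^*$. Induction on the length gives $w(Y)\zeta=\pi(w)\zeta$ for $w\in B_k$. Every word in $B_{2k+1}$ has a reduced factorization $v^{-1}xw$ with $v,w\in B_k$ and $x\in B_1$. Hence $\langle f(Y)\zeta,\zeta\rangle$ is a real affine function of $(Z_i)_i$, and it equals $\sigma_{\min}(f)$ at the compression.

This function attains its minimum at an extreme point, where all $Z_i$ are unitary. Padding with trivial representations gives $U^0\in\mathrm U_N(\mathbb C)^n$ with $\operatorname{mineig}f(U^0)=\sigma_{\min}(f)$.

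After a unitary conjugation, $U^0$ lies in

$$\mathcal Z=\{U:\ U_1\text{ is diagonal, and }(U_2)_{1j}\in\mathbb R\text{ for }2\le j\le N\}.$$

Taking the first row is a submersion from $\mathrm U_N(\mathbb C)$ onto the unit sphere. So $\mathcal Z$ is a compact manifold of dimension

$$N+(N^2-N+1)+(n-2)N^2=\delta_k.$$

It has a net $\mathcal N$ of at most $M$ points with mesh $C_kM^{-1/\delta_k}$.

Let $\zeta_0$ be a unit eigenvector of $f(U^0)$ for $\sigma_{\min}(f)$. The function $U\mapsto\langle f(U)\zeta_0,\zeta_0\rangle$ on $\mathrm U_N(\mathbb C)^n$ has a global minimum at $U^0$. Its second derivatives along unit-speed geodesics are bounded by $C_k\|f\|$. The error at the nearest point of $\mathcal N$ is therefore quadratic in the mesh. ∎

**Lemma 15.** *Let $d\ge1$ and $m=D_d$. Let $\mathcal L\subseteq\mathcal P$ be a left ideal of codimension at most $q^d/2$. The pairs $(U,\xi)\in\mathrm U_m(\mathbb C)^n\times\mathbb C^m$ satisfying*

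$$\{h(U)\xi:\ h\in\mathcal L\cap\mathcal P_{d+1}\}=\mathbb C^m$$

*form a dense open set.*

*Proof.* The condition says that some minor, polynomial in the entries of $U_i$, $U_i^{-1}$ and $\xi$, is nonzero. The unitary group is connected and Zariski dense in the general linear group. So it suffices to find one example with invertible $U_i$.

Identify $\mathbb C^m$ with $\mathcal P_d$, and let $\xi=1$. Choose invertible $U_i$ such that $U_iw=u_iw$ whenever $w$ and $u_iw$ lie in $B_d$. Permutation matrices show that such choices exist. For every such choice, $h(U)\xi=h$ for $h\in\mathcal P_d$.

These requirements leave $U_1$ unspecified on the set $\Lambda=\{w\in B_d:u_1w\notin B_d\}$, which has $q^d$ elements. Put $\mathcal L_d=\mathcal L\cap\mathcal P_d$. Then

$$\dim(\mathcal L\cap\operatorname{span}\Lambda)\ge q^d/2\ge\dim(\mathcal P_d/\mathcal L_d).$$

Thus some choice of $U_1$ on $\operatorname{span}\Lambda$ gives $\mathcal L_d+U_1\mathcal L_d=\mathcal P_d$. This condition and invertibility are both nonempty Zariski open conditions on the affine space of choices. They can therefore be met together. Since $\mathcal L_d+u_1\mathcal L_d\subseteq\mathcal L\cap\mathcal P_{d+1}$, we have the required example. ∎

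*Proof of Theorem 13(a).* Enumerate the pairs $(Y^{(j)},y_j)$ consisting of a unitary matrix tuple and a unit vector, with algebraic entries. Do this so that each pair occurs infinitely often and $Y^{(j)}$ has size at most $j$. Put

$$m_j=D_{2j},\qquad M_{j,k}=\Big\lfloor\frac{m_j}{2^{k+2}D_k}\Big\rfloor.$$

For each $k\ge0$ with $M_{j,k}\ge1$, take the set from Lemma 14 with $M=M_{j,k}$. All these tuples together have total size at most $m_j/2$. Let $W^{(j)}$ be the direct sum of $Y^{(j)}$, these tuples, and enough trivial representations to reach size $m_j$.

We choose unitary tuples $U^{(j)}$ and unit vectors $\xi_j\in\mathbb C^{m_j}$ inductively. The left ideal

$$\mathcal L_j=\{h\in\mathcal P:\ h(U^{(i)})\xi_i=0\text{ for all }i<j\}$$

has codimension at most $\sum_{i<j}2q^{2i}\le q^{2j}/4$. By Lemma 15, we can choose $(U^{(j)},\xi_j)$ within distance $1/m_j$ of $(W^{(j)},y_j\oplus0)$, together with a linear map

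$$R_j:\mathbb C^{m_j}\to\mathcal L_j\cap\mathcal P_{2j+1},\qquad(R_jy)(U^{(j)})\xi_j=y.$$

Here distances between matrices are measured in operator norm. Let $G_j\ge1$ be an integer with $\|R_jy\|\le G_j\|y\|$ for all $y$. Define

$$\phi_j(a)=\langle a(U^{(j)})\xi_j,\xi_j\rangle,\qquad b_1=1,\qquad b_{j+1}=\frac{b_j}{2m_jG_j^2},\qquad\phi=\frac{\sum_jb_j\phi_j}{\sum_jb_j}.$$

*Faithfulness.* Suppose $\phi(a^*a)=0$, so that $\phi_j(a^*a)=0$ for all $j$. The vector state of each enumerated pair is a weak-$*$ limit of a subsequence of $(\phi_j)_j$. By density of these pairs, $a$ vanishes in every finite-dimensional representation. Such representations separate the points of $\mathcal A$ by [Cho80, Theorem 7], so $a=0$.

*Rate.* Let $f=f^*\in\mathcal P_{2k+1}$ with $\|f\|\le1$, and put $F=f-\sigma_{\min}(f)$. Let $y$ be a unit eigenvector for the least eigenvalue of $F(U^{(j)})$, and let $h=R_jy$. Then $\phi_i(h^*h)=0$ for $i<j$, and $\phi_j(h^*h)=1$. Also

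$$\sum_{i>j}b_i\phi_i(h^*Fh)\le2b_{j+1}G_j^2\|F\|\le2b_j/m_j.$$

Moreover $\|f(U^{(j)})-f(W^{(j)})\|\le C_k/m_j$. Whenever $M_{j,k}\ge1$, Lemma 14 therefore yields

$$\lambda_{2j+1}(f,\phi)-\sigma_{\min}(f)\le\operatorname{mineig}F(U^{(j)})+\frac2{m_j}\le C_k\big(M_{j,k}^{-2/\delta_k}+m_j^{-1}\big).$$

Since $\delta_k\ge2$, the right side is at most $C_kq^{-4j/\delta_k}$. Monotonicity in $d$ gives the bound at all levels.

*Computability.* An optimal net in $\mathcal Z$, the pair $(U^{(j)},\xi_j)$ and the map $R_j$ are each specified by a semialgebraic condition with algebraic coefficients. Real quantifier elimination [BPR06] finds them. The $\ell^1$-norm of the coefficients gives a computable $G_j$, and $b_{j+1}\le b_j/2$ controls the tails. ∎

### 5.2 A lower bound for all states

The proof of Lemma 1 used spectral projections, which are unavailable for noncommuting unitaries. We use instead the Araki-Yamagami inequality [AY81]: Hilbert-Schmidt operators satisfy $\||A|-|B|\|_2\le\sqrt2\|A-B\|_2$, where $|A|=(A^*A)^{1/2}$. For unitaries $U,U'$ and a Hilbert-Schmidt operator $V$, the choice $A=U'V$ and $B=VU$ gives

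$$\big\|U|V|-|V|U\big\|_2\le\sqrt2\,\|U'V-VU\|_2.\tag{5}$$

Fix $k$, put $N=D_k$, and let $\mu$ be the Haar probability measure on $\mathrm U_N(\mathbb C)^n$. For two tuples, define the symmetric quantity

$$\Delta(U,U')=\min_{\|Q\|_2=1}\Big(\sum_i\|U_iQ-QU_i'\|_2^2\Big)^{1/2}.$$

**Lemma 16.** *Let $\mathcal U\subset\mathrm U_N(\mathbb C)^n$ be a compact set of irreducible tuples. There is $C$ such that $\mu\{U'\in\mathcal U:\Delta(U,U')\le r\}\le Cr^{\delta_k}$ for all $U$ and all $r>0$.*

*Proof.* We may assume $r\le1$. By Schur's lemma and compactness, there is $C_0$ such that

$$\Big\|T-\frac{\operatorname{tr}T}NI\Big\|_2\le C_0\Big(\sum_i\|U_i'T-TU_i'\|_2^2\Big)^{1/2}$$

for all matrices $T$ and all $U'\in\mathcal U$.

Let $Q$ attain $\Delta(U,U')\le r$, and write $Q=W|Q|$ with $W$ unitary. Put $\alpha=\operatorname{tr}|Q|/N$, so that $\alpha\ge1/N$. By (5), $\|Q-\alpha W\|_2\le\sqrt2C_0r$. Hence

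$$\|W^*U_iW-U_i'\|_2\le N(1+2\sqrt2C_0)r.$$

So $U'$ is within $O(r)$ of the conjugation orbit of $U$. This orbit is the image of $\mathrm{SU}_N(\mathbb C)$ under a map whose Lipschitz constant does not depend on $U$. It is covered by $O(r^{-(N^2-1)})$ balls of radius $r$. Each ball of radius $O(r)$ has measure $O(r^{nN^2})$, and $nN^2-(N^2-1)=\delta_k$. ∎

**Lemma 17.** *Let $U^{(1)},\dots,U^{(J)}\in\mathrm U_N(\mathbb C)^n$ satisfy $\Delta(U^{(j)},U^{(l)})\ge r>0$ for $j\ne l$. Let $\pi$ be a representation of $\mathcal A$ on $\mathcal H$. Suppose that $V_j:\mathbb C^N\to\mathcal H$ satisfy*

$$\|V_j\|_2=1,\qquad\sum_i\|\pi(u_i)V_j-V_jU_i^{(j)}\|_2^2\le r^2/4.$$

*Then the ranges of the $V_j$ span a space of dimension at least $J/2$.*

*Proof.* Let $V=(V_1\ \cdots\ V_J)$, and write $|V|=(Q_{jl})$ in $N\times N$ blocks. Apply (5) with the unitaries $\bigoplus_jU_i^{(j)}$ and $\pi(u_i)$, and sum over $i$:

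$$r^2\sum_{j\ne l}\|Q_{jl}\|_2^2\le\sum_{i,j,l}\|U_i^{(j)}Q_{jl}-Q_{jl}U_i^{(l)}\|_2^2\le Jr^2/2.$$

Each block column of $|V|$ has Hilbert-Schmidt norm 1. Therefore $\sum_l\|Q_{ll}\|_2^2\ge J/2$.

Let $\Pi$ be the range projection of $|V|$, and let $\Pi_l$ be the projection onto the $l$th block. Since $Q_{ll}=\Pi_l\Pi|V|\Pi_l$,

$$\|Q_{ll}\|_2^2\le\|\Pi_l\Pi\|_2^2\,\big\||V|\Pi_l\big\|_2^2=\operatorname{tr}(\Pi_l\Pi).$$

Summing over $l$ gives $\operatorname{rank}V=\operatorname{tr}\Pi\ge J/2$. ∎

*Proof of Theorem 13(b) and (c).* Let $e_1,\dots,e_N$ be the standard basis of $\mathbb C^N$. Consider the unitary tuples $U$ for which $a\mapsto a(U)e_1$ is a bijection $\mathcal P_k\to\mathbb C^N$. They form an open set, which is nonempty by the permutation example in the proof of Lemma 15. Irreducible tuples form a dense open set because $n\ge2$. Choose a compact set $\mathcal U$ with nonempty interior inside both sets.

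For $U\in\mathcal U$, let $a_l\in\mathcal P_k$ be determined by $a_l(U)e_1=e_l$. In particular $a_1=1$. Define

$$p_{il}=u_ia_l-\sum_{m=1}^N(U_i)_{ml}\,a_m,\qquad f_U=\sum_{i,l}p_{il}^*p_{il}.$$

Each $p_{il}$ has the form $u_ia-b$ with $a,b\in\mathcal P_k$, and

$$(u_ia-b)^*(u_ia-b)=a^*a+b^*b-b^*u_ia-a^*u_i^*b.$$

Thus $f_U\in\mathcal P_{2k+1}$. We have $f_U\succeq0$ and $p_{il}(U)e_1=0$, so $\sigma_{\min}(f_U)=0$. By compactness, $\|f_U\|$ is bounded on $\mathcal U$.

Let $\psi$ be a state with GNS representation $(\pi,\xi)$. For $\varepsilon>0$, put

$$\mathcal G=\{U\in\mathcal U:\ \lambda_d(f_U,\psi)\le\varepsilon\}.$$

For $U\in\mathcal G$, choose a nonzero $v\in\pi(\mathcal P_d)\xi$ with $\langle\pi(f_U)v,v\rangle\le\varepsilon\|v\|^2$. Define $V:\mathbb C^N\to\pi(\mathcal P_{d+k})\xi$ by $Ve_l=\pi(a_l)v$, and scale $v$ so that $\|V\|_2=1$. Then $\|v\|=\|Ve_1\|\le1$, and

$$\sum_i\|\pi(u_i)V-VU_i\|_2^2=\sum_{i,l}\|\pi(p_{il})v\|^2=\langle\pi(f_U)v,v\rangle\le\varepsilon.$$

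By Lemma 17 with $r=2\sqrt\varepsilon$, a subset of $\mathcal G$ whose members satisfy $\Delta\ge r$ pairwise has at most $2D_{d+k}$ elements. Applying Lemma 16 around the members of a maximal such subset gives

$$\mu(\mathcal G)\le C_k\,q^d\,\varepsilon^{\delta_k/2},\tag{6}$$

where $C_k$ is independent of $\psi$, $d$ and $\varepsilon$.

For (b), choose $\varepsilon$ so that the right side of (6) equals $\mu(\mathcal U)/2$. Take $U\in\mathcal U\setminus\mathcal G$ and normalize $f_U$.

For (c), take $\varepsilon=(d^2q^d)^{-2/\delta_k}$ and $\psi=\psi_d$. The bounds (6) are then summable in $d$. By the Borel-Cantelli lemma, $f=f_U$ works for almost every $U\in\mathcal U$. ∎

## 6 Conclusion

On branching algebras, the hierarchy $\lambda_d$ of [KMV26] converges exponentially for a norm-dense set of faithful states. For graph products of finite-dimensional algebras over noncomplete graphs, condition (3) decides whether such a state exists. For full free group algebras, the optimal rate in degree $2k+1$ is governed by $\delta_k$, the dimension of the space of irreducible representations of size $D_k$ up to equivalence.

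Some matters are not settled here. In even degree, Theorem 13 only places the optimal error between those of the two neighboring odd degrees. We have not determined the exact exponent for Bell inequalities. Our states contain very small weights, and we make no claim about the numerical conditioning of their moment matrices. The unbounded setting of [KMV26] is not treated.
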